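# CONJUGACY ON NETWORKS AND THE CHARACTERIZATION OF SADDLE-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $V\ne\{0\}$ be a real Hilbert space, for example $R^d$. Inner products are written $(u,z)$ and ordered pairs $\langle z,u\rangle$. A *splitting* is a direct sum decomposition $V=X\oplus Y$ into closed subspaces. These need not be orthogonal, and one of them may be $\{0\}$. Given $\mu\ge 0$, we call a real function $K$ on $V$ a *saddle-function of modulus* $\mu$ for the splitting if

$$K(x+y)+\tfrac12\mu|x|^2-\tfrac12\mu|y|^2$$

is concave in $x\in X$ and convex in $y\in Y$. Modulus $0$ gives the ordinary concave-convex functions.

All our graphs are finite and directed, with loops and parallel arcs allowed. Assign a *potential* $z_i\in V$ to each node $i$, and put $\xi_e=z_j-z_i$ for each arc $e$ from $i$ to $j$. The vectors $\xi$ obtained in this way are the *tensions*. They form a closed subspace $D$ of the Hilbert space $V^E$, where $E$ is the set of arcs. A *network* over a family $\mathcal F$ of functions is a graph with a function $K_e\in\mathcal F$ on each arc. With it we associate the function

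$$\Phi(\xi)=\sum_{e\in E}K_e(\xi_e),\qquad \xi\in D. \tag{1.1}$$

Rockafellar [10] showed that closed saddle-functions possess a complete theory of conjugates, and he proposed them as the proper setting for minimax problems. In that theory the splitting is given in advance. If $\nabla\Phi$ is invertible, however, the Legendre conjugate

$$\Phi^*(p)=(p,\xi)-\Phi(\xi),\qquad\text{where }\nabla\Phi(\xi)=p, \tag{1.2}$$

makes sense without any splitting. It is therefore natural to ask whether the saddle hypothesis is necessary, or whether other classes of functions would serve equally well.

The existence of a good conjugate for the function alone does not force it. Identify $R^2$ with the complex plane and let

$$K(z)=\operatorname{Re}\big(z^2\exp(i\varepsilon\log(1+|z|^2))\big).$$

For small $\varepsilon>0$ the eigenvalues of the Hessian stay near $2$ and $-2$, so $\nabla K$ has a Lipschitz inverse by Hadamard's global inverse theorem. But $K$ changes sign infinitely often on every line through the origin. It is not a saddle-function for any splitting.

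Our main result is that the sums (1.1) do force the saddle hypothesis, and with the exact constant. *Let $\mathcal F$ be a non-empty family of $C^1$ functions on $V$, and let $\mu>0$. Then $\nabla\Phi$ has an inverse with Lipschitz constant $1/\mu$ for every network over $\mathcal F$ if and only if there is one splitting for which all members of $\mathcal F$ are saddle-functions of modulus $\mu$.* In particular,

$$\inf_{\text{networks}}\ \inf_{\xi\ne\xi'}\frac{|\nabla\Phi(\xi)-\nabla\Phi(\xi')|}{|\xi-\xi'|}
=\max\{\mu\mid \mathcal F\text{ has modulus }\mu\text{ for some splitting}\} \tag{1.3}$$

whenever the left side is positive. The left side mentions neither convexity nor a division of the variables. Its positivity nevertheless makes every stationary value (1.2) a minimax, with the same maximizing and minimizing variables at all nodes of all networks. The family may consist of a single function.

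Three further results are proved for $V=R^d$. In § 5 only the conjugates are assumed to be $C^1$. The same stability condition then singles out exactly the closed proper saddle-functions of [10], infinite values included, that have modulus $\mu$.

In § 6 the Lipschitz estimate is replaced by mere uniqueness. *Suppose a family of $C^2$ functions is closed under translations and positive multiples, and its Hessians span the symmetric matrices. If every $\nabla\Phi$ is one-to-one, the family is concave-convex for a common splitting.*

In § 7 we consider classes defined by an open condition on the Hessian. *Either such a class consists of saddle-functions for a common splitting, or its two-terminal networks represent every $C^2$ function with bounded Hessian.* In the first case stationary points of networks are found by a contraction. In the second, deciding their existence is NP-hard.

The direct halves of these results are classical in substance. They rest on the orthogonality of tensions and circulations, as does Minty's theory of monotone networks [7]. The closest earlier results in the converse direction that we know of are the converse passivity theorems; see Khong and van der Schaft [4]. There the pairing is prescribed, and a system is tested against all passive systems. Here a family is tested only against itself, and the pairing has to be discovered. For matrices, Cohen and Lewkowicz [1], [2] studied the non-singularity conditions that follow from a common Lyapunov factor, and the special cases in which these conditions are also sufficient.

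Two ideas in the proofs are borrowed. Averaging over shifts and then separating convex sets follows the pattern of the lossless S-procedure of Megretski and Treil [5]. Lemma 3 is a nonlinear form, with the exact modulus, of the inertia theorem [3], [9].

## 2. Stable families of relations.

A vector of $V^E$ is a tension if and only if its signed sum along each closed walk vanishes, where arcs may be traversed in either direction. Let $P$ be the orthogonal projection of $V^E$ onto $D$. It acts by a real $E\times E$ matrix depending only on the graph. For differentiable functions $K_e$ we have $\nabla\Phi(\xi)=Pu$, where $u_e=\nabla K_e(\xi_e)$.

A *relation* is a non-empty subset $T$ of $V\times V$. An *increment* of $T$ is a pair $\langle\zeta,w\rangle=\langle z-z',u-u'\rangle$ with $\langle z,u\rangle$ and $\langle z',u'\rangle$ in $T$.

Let $\mu>0$. A family $\mathcal T$ of relations is *$\mu$-stable* if, for every graph and every choice of $T_e\in\mathcal T$,

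$$|P(u-u')|\ge\mu|\xi-\xi'| \tag{2.1}$$

whenever $\xi,\xi'\in D$ and $\langle\xi_e,u_e\rangle,\langle\xi'_e,u'_e\rangle\in T_e$ for all $e$. A family of differentiable functions is called $\mu$-stable if the graphs of their gradients form a $\mu$-stable family.

We shall compare stability with the inequality

$$2(w,S\zeta)\ge|S\zeta|^2+\mu^2|\zeta|^2 , \tag{2.2}$$

required of all increments for a single mapping $S$. Note that (2.2) implies

$$|S\zeta|\le2|w|,\qquad (w,S\zeta)\ge\mu\,|(\zeta,S\zeta)|. \tag{2.3}$$

Given a splitting, let $J$ be the bounded involution $J(x+y)=y-x$. By the parallelogram law, (2.2) with $S=\mu J$ is equivalent to

$$(w,y-x)\ge\mu(|x|^2+|y|^2),\qquad\text{where }\zeta=x+y,\ x\in X,\ y\in Y. \tag{2.4}$$

The angle between $X$ and $Y$ does not enter into this equivalence.

**LEMMA 1.** *If $K$ is a differentiable saddle-function of modulus $\mu\ge0$, the increments of $\nabla K$ satisfy (2.4). If $K$ is strictly concave in $x$ and strictly convex in $y$, then $(w,J\zeta)>0$ for every increment with $\zeta\neq0$.*

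PROOF. The increments belonging to $\frac12\mu(|y|^2-|x|^2)$ satisfy (2.4) with equality, so we may assume $\mu=0$. Let $z'=z+x+y$, $u=\nabla K(z)$ and $u'=\nabla K(z')$. Comparing $K(z)$ and $K(z')$ first with $K(z+y)$ and then with $K(z+x)$, we get

$$(u,y)+(u',x)\le K(z')-K(z)\le(u,x)+(u',y).$$

Hence $(u'-u,y-x)\ge0$. In the strict case the inequalities are strict unless $x=y=0$.

## 3. Existence of a multiplier.

Nothing is assumed in this section about the relations, apart from stability.

By a *datum* we mean an ordered pair of points $\langle z,u\rangle,\langle z',u'\rangle$ lying in one member of $\mathcal T$. For a datum we put

$$g=\langle z,z'\rangle\in V\times V,\qquad\zeta=z-z',\qquad w=u-u'.$$

If $A$ is an additive mapping into $V$, defined on a subgroup of $V\times V$ containing $g$, we put

$$q(A)=2(w,Ag)-|Ag|^2-\mu^2|\zeta|^2 . \tag{3.1}$$

**LEMMA 2.** *Let $\mathcal T$ be $\mu$-stable, and take data numbered $k=1,\dots,N$, with repetitions allowed. Let $\Lambda$ be the additive group generated by the $g_k$, and let $W$ be the linear span of the $w_k$. Then there is an additive mapping $A:\Lambda\to W$ with $\sum_kq_k(A)\ge0$.*

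PROOF. The group $\Lambda$ is finitely generated and torsion-free, so it has a finite basis over the integers. Let $B_r$ be the set of its elements whose coordinates are at most $r$ in absolute value, and let $n_r$ be the number of these elements. For each fixed $b$ we have $n_{r-b}/n_r\to1$ as $r\to\infty$.

For every $\gamma\in B_r$ and every $k$, draw an arc $[\gamma,k]$ from $\gamma$ to $\gamma+g_k$, and give it the relation of the $k$-th datum. The nodes of this graph are points of $V\times V$, so their first and second components define two potentials. The corresponding tensions take the values $z_k$ and $z'_k$ on $[\gamma,k]$.

Let $w\in V^E$ take the value $w_k$ on $[\gamma,k]$, and put

$$\eta=Pw,\qquad a_k^r=\frac1{n_r}\sum_{\gamma\in B_r}\eta_{[\gamma,k]}\in W.$$

Stability and the convexity of the squared norm give

$$\mu^2n_r\sum_k|\zeta_k|^2\le|\eta|^2=2(w,\eta)-|\eta|^2\le n_r\sum_k\big[2(w_k,a^r_k)-|a^r_k|^2\big]. \tag{3.2}$$

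Moreover,

$$n_r\sum_k|a^r_k|^2\le|\eta|^2\le n_r\sum_k|w_k|^2 . \tag{3.3}$$

Since $W$ is finite-dimensional, we may let $r\to\infty$ along a subsequence on which each $a^r_k$ has a limit $a_k$.

We claim that every relation $\sum m_kg_k=0$ with integer coefficients implies $\sum m_ka_k=0$. Starting from $\gamma$, take $|m_k|$ steps along arcs of type $k$ for $k=1,\dots,N$ in turn, going forward if $m_k>0$ and backward if $m_k<0$. This walk is closed. Its $j$-th step uses an arc $[\gamma+\beta_j,k_j]$ with a sign $\epsilon_j$, and $\beta_j,k_j,\epsilon_j$ depend on neither $\gamma$ nor $r$. Choose $b$ with all $\beta_j\in B_b$. For $\gamma\in B_{r-b}$ the walk lies in the graph, and since $\eta$ is a tension,

$$\sum_j\epsilon_j\,\eta_{[\gamma+\beta_j,k_j]}=0 .$$

Sum this identity over $\gamma\in B_{r-b}$. For each $j$, the sum of the vectors $\eta_{[\gamma+\beta_j,k_j]}$ is obtained from $n_ra^r_{k_j}$ by omitting $n_r-n_{r-b}$ terms. The omitted terms have a sum of norm at most $(n_r-n_{r-b})^{1/2}|\eta|$, which is $o(n_r)$ by (3.3). Dividing by $n_r$ and passing to the limit proves the claim.

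Thus $Ag_k=a_k$ defines an additive mapping on $\Lambda$, and (3.2) gives $\sum q_k(A)\ge0$.

**THEOREM 1.** *Let $\mathcal T$ be a non-empty family of relations, and let $\mu>0$. Let $\Gamma$ be the additive subgroup of $V$ generated by the first components of their increments. Then $\mathcal T$ is $\mu$-stable if and only if there is an additive mapping $S:\Gamma\to V$ satisfying (2.2) for all increments of all members of $\mathcal T$.*

PROOF. Suppose $S$ exists. In the situation of (2.1), let $\zeta=\xi-\xi'$ and $w=u-u'$. The vector $\sigma$ with components $S\zeta_e$ is a tension, because additivity preserves the vanishing of sums along closed walks. Adding (2.2) over the arcs, we obtain

$$\mu^2|\zeta|^2\le2(w,\sigma)-|\sigma|^2=2(Pw,\sigma)-|\sigma|^2\le|Pw|^2 .$$

Suppose now that $\mathcal T$ is $\mu$-stable. Take finitely many data, with $\Lambda$ and $W$ as in Lemma 2. Let $C$ be the set of $t\in R^N$ such that, for some additive $A:\Lambda\to W$,

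$$t_k\le q_k(A)\quad\text{for all }k.$$

These mappings $A$ form a finite-dimensional vector space, on which the $q_k$ are concave. Hence $C$ is convex. It is closed, because lower bounds on all the $q_k(A)$ confine $A$ to a bounded set.

If $0\notin C$, there is a vector $c$ with $\sup_{t\in C}\sum c_kt_k<0$, and necessarily all $c_k\ge0$. Since $t_k\le|w_k|^2$ on $C$, the inequality survives a small increase of the $c_k$. We can therefore make them positive rationals, and then positive integers. This contradicts Lemma 2 for the list in which the $k$-th datum is repeated $c_k$ times. Hence $0\in C$.

We thus have, for each finite set $F$ of data, an additive mapping $A_F$ with $q(A_F)\ge0$ for every datum in $F$. In particular $|A_Fg|\le2|w|$ for these data. If $\gamma$ belongs to the group generated by all the $g$, it follows that $A_F\gamma$ is defined and bounded for all sufficiently large $F$. Fix an ultrafilter on the directed set of the $F$ which contains its tails, and let $A\gamma$ be the weak limit of $A_F\gamma$. Then $A$ is additive. The weak lower semi-continuity of the norm gives $q(A)\ge0$ for every datum.

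A datum consisting of the same point $\langle z',u'\rangle$ twice gives $A\langle z',z'\rangle=0$. Since

$$\langle z-z',0\rangle=\langle z,z'\rangle-\langle z',z'\rangle ,$$

the formula $S\zeta=A\langle\zeta,0\rangle$ defines an additive mapping on $\Gamma$ with $S(z-z')=A\langle z,z'\rangle$ for every datum. The inequality $q(A)\ge0$ is now (2.2).

**COROLLARY.** *A non-empty family of continuous mappings of $V$ into itself is $\mu$-stable if and only if (2.2) holds for all their increments with one bounded linear operator $S$. In that event $S^*T$ is strongly monotone for every member $T$.*

PROOF. Here $\Gamma=V$. By (2.3), $|S\zeta|\le2|T(\zeta)-T(0)|$, so $S$ is continuous at $0$. A continuous additive mapping is linear. The last assertion is immediate from (2.2).

REMARK. Stability need only be tested on graphs without loops and with at most one arc between any two nodes. Given a network with arcs $1,\dots,n$, replace each node $i$ by copies $i_s$, where $s$ is taken modulo $2n+1$. Replace arc $k$, going from $i$ to $j$, by arcs from $i_s$ to $j_{s+k}$ carrying the same relation. The new graph has the stated form. Tensions lift to tensions, and the elements of $D^\perp$, which are the circulations, lift to circulations. Both sides of (2.1) are therefore multiplied by $(2n+1)^{1/2}$.

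## 4. Recovery of the splitting.

We now use the assumption that the mappings are gradients.

**LEMMA 3.** *Let $K$ be a $C^1$ function on $V$, and let $\mu>0$. Suppose the bounded linear operator $S$ satisfies (2.2) for all increments of $\nabla K$. Then the spectrum of $S$ does not meet the imaginary axis. If $X$ and $Y$ are the spectral subspaces of $S$ for the left and right half-planes, then $K$ is a saddle-function of modulus $\mu$ for $V=X\oplus Y$.*

PROOF. Fix $z$, and let $f(h)=K(z+h)-K(z)-(\nabla K(z),h)$. Each pair $\langle h,\nabla f(h)\rangle$ is an increment of $\nabla K$.

If the spectrum meets the imaginary axis, its highest point $i\omega$ on that axis is a boundary point of the spectrum, and hence an approximate eigenvalue. Choose unit vectors $v_n$ in the complexification of $V$ with $(S-i\omega)v_n\to0$. Choose $\rho>0$ so that $\nabla f$ is bounded for $|h|\le\rho$, and let

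$$h_n(\theta)=\rho\operatorname{Re}(e^{i\theta}v_n).$$

Then $Sh_n-\omega h_n'\to0$ uniformly in $\theta$. The integral of $(\nabla f(h_n),h_n')$ over a period vanishes, so

$$\int_0^{2\pi}2(\nabla f(h_n),Sh_n)\,d\theta\to0 .$$

By (2.2) this integral is at least $\mu^2\int_0^{2\pi}|h_n|^2d\theta=\pi\mu^2\rho^2$, a contradiction.

The spectral subspaces therefore form a splitting. As $t\to+\infty$, we have $e^{tS}\to0$ on $X$ and $e^{-tS}\to0$ on $Y$. For $y\in Y$ and $h(t)=e^{-tS}y$, (2.3) gives

$$\frac d{dt}\Big[f(h)-\tfrac12\mu|h|^2\Big]=-(\nabla f(h),Sh)+\mu(h,Sh)\le0 .$$

The bracket tends to $0$, so $f(y)\ge\frac12\mu|y|^2$. For $x\in X$ and $h(t)=e^{tS}x$, the function $f(h)+\frac12\mu|h|^2$ is non-decreasing by (2.3), and so $f(x)\le-\frac12\mu|x|^2$. Since $z$ was arbitrary, these two tangent inequalities say that $K$ has modulus $\mu$.

**THEOREM 2.** *Let $\mathcal F$ be a non-empty family of $C^1$ functions on a real Hilbert space $V$, and let $\mu>0$. The following conditions are equivalent:*

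(a) *there is a splitting for which every member of $\mathcal F$ is a saddle-function of modulus $\mu$;*

(b) *$\mathcal F$ is $\mu$-stable;*

(c) *for every network over $\mathcal F$, the mapping $\nabla\Phi$ is a bijection of $D$ whose inverse has Lipschitz constant at most $1/\mu$.*

*When these hold, $\nabla\Phi^*=(\nabla\Phi)^{-1}$. Moreover, if $D_X$ and $D_Y$ denote the spaces of tensions with values in $X$ and $Y$, then*

$$\Phi^*(p)=\min_{x\in D_X}\max_{y\in D_Y}\{(p,x+y)-\Phi(x+y)\}, \tag{4.1}$$

*and the minimum and maximum may be interchanged.*

PROOF. If (b) holds, the corollary to Theorem 1 supplies one operator $S$ for the whole family. The splitting in Lemma 3 depends only on $S$, so (a) follows.

If (a) holds, Lemma 1 gives (2.2) with $S=\mu J$, and Theorem 1 gives (b). Let $J$ act on $D$ arc by arc. Adding (2.4) over the arcs, we find

$$\big(J^*\nabla\Phi(\xi)-J^*\nabla\Phi(\xi'),\,\xi-\xi'\big)\ge\tfrac12\mu|\xi-\xi'|^2 . \tag{4.2}$$

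A continuous strongly monotone mapping of a Hilbert space into itself is onto [8]. Since $J^*$ is invertible, $\nabla\Phi$ is onto, and (c) holds. Clearly (c) implies (b).

For $p=\nabla\Phi(\xi)$ and $p'=\nabla\Phi(\xi')$ we have, as $p'\to p$,

$$\Phi^*(p')-\Phi^*(p)-(p'-p,\xi)=(p'-p,\xi'-\xi)+o(|\xi'-\xi|)=o(|p'-p|).$$

Thus $\nabla\Phi^*(p)=\xi$. Finally, $\Phi-(p,\cdot)$ is a saddle-function of modulus $\mu$ on $D=D_X\oplus D_Y$. Its stationary point is a saddle-point, which gives (4.1). The inner extrema are attained because $\mu>0$.

Formula (1.3) is a restatement of the equivalence of (a) and (b). The proof also shows that the search for a splitting is a convex problem in the unknown $S$.

**COROLLARY.** *Let $V=R^d$ and $\mu>0$.*

(a) *The quadratic functions with Hessians $H_1,\dots,H_N$ have modulus $\mu$ for a common splitting if and only if some matrix $S$ makes all the matrices*

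$$\begin{pmatrix}H_kS+S^*H_k-\mu^2I&S^*\\ S&I\end{pmatrix}$$

*positive semi-definite.*

(b) *A family of $C^1$ functions has modulus $\mu$ for a common splitting if each subfamily with at most $d^2+1$ members does.*

PROOF. By Lemmas 1 and 3, such a splitting exists exactly when (2.2) has a common linear solution $S$. For quadratic functions, taking a Schur complement gives (a). For any one $C^1$ function, the solutions form a closed convex subset of $R^{d^2}$, bounded by (2.3). Helly's theorem gives (b).

## 5. Closed saddle-functions.

From now on $V=R^d$. Given a splitting, we identify the duals of $X$ and $Y$ with $Y^\perp$ and $X^\perp$. Let $K$ be a saddle-function on $X\times Y$ in the sense of [10], possibly with infinite values. Its *subgradient relation* $\partial K$ consists of the pairs $\langle x+y,u\rangle$ such that the restrictions of $(u,\cdot)$ to $X$ and $Y$ are subgradients of $K(\cdot,y)$ at $x$ and of $K(x,\cdot)$ at $y$.

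We shall say that $K$ is a *closed saddle-function of modulus* $\mu$ if

$$K(x,y)=K_0(x,y)-\tfrac12\mu|x|^2+\tfrac12\mu|y|^2 \tag{5.1}$$

for some closed proper saddle-function $K_0$. Such a $K$ is itself closed and proper, as is every finite saddle-function [10, Corollary 3 to Theorem 1].

We use the following facts about closed proper saddle-functions. Their conjugates are closed and proper. The subgradient relations of conjugate functions are inverse to each other, and equivalent functions have the same subgradient relation [10, Theorems 4 and 6 and the corollary to Theorem 6]. The *kernel* is the restriction to the relative interior of the effective domain, and subgradients exist at all its points [10, Lemma 5]. Every finite concave-convex function on a product of non-empty relatively open convex sets is the kernel of exactly one equivalence class [10, Theorem 3]. Finally, the increments of a subgradient relation satisfy $(w,J\zeta)\ge0$ [11, Corollary 37.5.2].

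For an arbitrary $C^1$ function $L$ on $R^d$, let

$$T_L=\{\langle\nabla L(u),u\rangle\mid u\in R^d\}.$$

This relation may be many-valued, and its domain may have empty interior.

**THEOREM 3.** *Let $\mathcal L$ be a non-empty family of $C^1$ functions on $R^d$, and let $\mu>0$. The relations $T_L$, $L\in\mathcal L$, form a $\mu$-stable family if and only if there is one splitting for which each $T_L$ is the subgradient relation of a closed saddle-function of modulus $\mu$. Furthermore, the subgradient relation of every closed saddle-function of modulus $\mu$ has the form $T_L$ with $L$ of class $C^1$.*

PROOF. Let $K$ be given by (5.1). As in Lemma 1, the increments of $\partial K$ satisfy (2.4). The sufficiency of the condition follows from Theorem 1.

For any $u$, the function $K-(u,x+y)$ tends to $-\infty$ along every half-line of the kernel parallel to $X$, and to $+\infty$ along every one parallel to $Y$. By [10, Theorem 8] it has a saddle-point with a finite value. The conjugate $L$ of $K$ is therefore finite everywhere. Its subgradient mapping is the inverse of $\partial K$, which is single-valued and Lipschitz by (2.4). Hence $L$ is $C^1$ and $\partial K=T_L$. This proves the last assertion.

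Now assume stability, and take $S:\Gamma\to R^d$ from Theorem 1. We first show that $S$ is linear. Its graph is the subgroup of $R^{2d}$ generated by the points $\langle\zeta,S\zeta\rangle$ with $\zeta=\nabla L(u)-\nabla L(0)$. By (2.3), these points depend continuously on $u$. The graph is therefore an arcwise connected subgroup of $R^{2d}$, and such a subgroup is a linear subspace [13]. Thus $\Gamma$ is a subspace and $S$ is linear. Extend $S$ linearly to $R^d$ by taking it to be the identity on $\Gamma^\perp$. Let $X$ and $Y$ be its spectral subspaces for the open left and right half-planes.

Let $L_\varepsilon$ be a mollification of some $L\in\mathcal L$. For fixed $w$, the vectors $\zeta\in\Gamma$ satisfying (2.2) form a closed convex set. Hence $\nabla L_\varepsilon(u+w)-\nabla L_\varepsilon(u)$ belongs to that set. Taking difference quotients, we see that every Hessian $M$ of $L_\varepsilon$ has its range $W$ in $\Gamma$ and satisfies

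$$2(w,SMw)\ge|SMw|^2+\mu^2|Mw|^2\qquad\text{for all }w. \tag{5.2}$$

Adding arbitrary elements of $\ker M$ to $w$ shows that $SW$ is orthogonal to $\ker M$. Thus $SW\subseteq W$.

Apply Lemmas 3 and 1, in the space $W$, to the quadratic function with Hessian $(M|_W)^{-1}$. They show that $W\subseteq X\oplus Y$ and that $\langle Mw,w\rangle$ satisfies (2.4) for $w\in W$. The two components of $Mw$ lie in $W$, which is orthogonal to $\ker M$, so (2.4) holds for all $w$.

The first components of the increments of $T_L$ are limits of averages of vectors $Mw$ with $w$ fixed. It follows that $\Gamma\subseteq X\oplus Y$. Since $\Gamma^\perp\subseteq Y$, we have $R^d=X\oplus Y$. It also follows that every increment of $T_L$ satisfies (2.4), because that inequality is closed and convex in $\zeta$.

For $w\in Y^\perp$, (2.4) gives $(w,\zeta)\le0$, while for $w\in X^\perp$ it gives $(w,\zeta)\ge0$. Thus $L$ is a finite concave-convex function on $Y^\perp\times X^\perp$. A conjugate $K'$ of $L$ is closed and proper, and $\partial K'=T_L$.

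On the kernel of $K'$, apply (2.4) to increments with $x=0$ or $y=0$, and integrate along segments. This shows that the kernel remains concave-convex after the addition of $\frac12\mu|x|^2-\frac12\mu|y|^2$. The resulting function is the kernel of a closed proper $K_0$. The function $K$ in (5.1) has the same kernel as $K'$, and therefore $\partial K=\partial K'=T_L$.

## 6. Uniqueness without estimates.

Let Sym be the space of symmetric $d\times d$ matrices. For a splitting, let $\Sigma(X,Y)$ be the open cone of those matrices which are negative definite on $X$ and positive definite on $Y$.

A graph with matrices $H_e\in\mathrm{Sym}$ on its arcs defines the *quadratic network* with $K_e(z)=\frac12(H_ez,z)$. Its gradient is a symmetric operator $Q$ on $D$. Replacing every $H_e$ by $H_e+\lambda I$ replaces $Q$ by $Q+\lambda I$.

**LEMMA 4.** *Let $\mathcal C$ be a non-empty open subset of* Sym. *Suppose there is no graph for which $\det Q$ takes both positive and negative values as the $H_e$ range over $\mathcal C$. Then $Q$ is non-singular for all quadratic networks with matrices in $\mathcal C$. Whenever this last property holds, $\mathcal C\subseteq\Sigma(X,Y)$ for some splitting.*

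PROOF. Fix a graph, and express each $H_e$ in a basis of Sym consisting of matrices of rank one. Changing one coordinate changes $Q$ by a multiple of a fixed operator of rank at most one. Thus $\det Q$ is affine in each coordinate separately.

Suppose it vanishes at a point of $\mathcal C^E$, and take a small box centered there. The value at the center is the mean of the values at the vertices. These are not of opposite signs, so they all vanish. A polynomial affine in each coordinate is determined by its values at the vertices, and hence $\det Q$ vanishes identically. This is impossible, since $Q=I$ when all $H_e=I$.

Now assume non-singularity, and write $\mathcal C$ as an increasing union of non-empty compact sets $\mathcal C_j$. Choose $\mu_j>0$ so that $\mathcal C_j+\lambda I\subseteq\mathcal C$ for $|\lambda|<\mu_j$. If all $H_e$ lie in $\mathcal C_j$, the symmetric operator $Q$ has no eigenvalue of absolute value less than $\mu_j$. The quadratic functions with Hessians in $\mathcal C_j$ are therefore $\mu_j$-stable. By Theorem 2, $\mathcal C_j\subseteq\Sigma(X_j,Y_j)$ for some splitting.

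Along a subsequence, $X_j$ and $Y_j$ converge to subspaces $X$ and $Y$ whose dimensions add up to $d$. Every $H\in\mathcal C$ is negative semi-definite on $X$ and positive semi-definite on $Y$. The same holds for $H\pm\varepsilon I$ with $\varepsilon$ small, so $H$ is definite on both. In particular $X\cap Y=\{0\}$.

**THEOREM 4.** *Let $\mathcal F$ be a family of $C^2$ functions on $R^d$ which contains $cK(\cdot+a)$ whenever $K\in\mathcal F$, $c>0$ and $a\in R^d$. Assume that the Hessians of its members span* Sym. *If $\nabla\Phi$ is one-to-one for every network over $\mathcal F$, then all members of $\mathcal F$ are concave-convex for a common splitting.*

*In the other direction, every $\nabla\Phi$ is one-to-one if the members are strictly concave in $x$ and strictly convex in $y$ for a common splitting.*

PROOF. The finite sums of Hessians of members of $\mathcal F$ form a convex cone spanning Sym. Its interior $\mathcal C$ is non-empty, and the closure of $\mathcal C$ contains all the Hessians. It suffices to verify the first hypothesis of Lemma 4.

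Suppose that two choices $H_e,H_e'\in\mathcal C$ on one graph give determinants of opposite signs. Using translations, we can write $H_e=\nabla^2G_e(0)$ and $H_e'=\nabla^2G_e'(0)$, where $G_e$ and $G_e'$ are finite sums of members of $\mathcal F$. For $0\le t\le1$ let

$$\Phi_t(\xi)=\sum_e\big[(1-t)G_e(\xi_e)+tG'_e(\xi_e)\big].$$

This is the function of a network over $\mathcal F$, obtained by replacing each arc with several parallel arcs. The replacement alters the inner product on $D$, but not the injectivity of the derivative. Hence $\nabla\Phi_t(\xi)-\nabla\Phi_t(0)$ vanishes only at $\xi=0$, and its degree on the unit ball is independent of $t$. At $t=0$ and $t=1$ the degree is the sign of the corresponding determinant. This is a contradiction.

The last assertion follows from Lemma 1, which gives

$$\big(\nabla\Phi(\xi)-\nabla\Phi(\xi'),\,J(\xi-\xi')\big)>0\qquad\text{for }\xi\ne\xi'.$$

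EXAMPLE. The spanning condition says that the members of $\mathcal F$ satisfy no common non-trivial equation $\sum a_{ij}\partial_i\partial_jK=0$ with constant coefficients. It cannot be omitted. Let $\mathcal F$ consist of the positive multiples of the translates of $K(s,t)=st+t^3$ on $R^2$. Write a tension as a pair $\langle\sigma,\tau\rangle$ of real tensions. The derivative of $\Phi$ with respect to $\sigma$ determines $\tau$, because a form $\sum c_e\sigma_e\tau_e$ with all $c_e>0$ is non-degenerate. The derivative with respect to $\tau$ then determines $\sigma$. So every $\nabla\Phi$ is one-to-one. But the second derivative of $K$ in the direction $\langle\alpha,\beta\rangle$ is $2\alpha\beta+6t\beta^2$, which takes both signs unless $\beta=0$. No splitting exists.

## 7. An alternative for open classes.

For a non-empty open set $\mathcal C\subseteq\mathrm{Sym}$, let $\mathcal F(\mathcal C)$ be the class of $C^2$ functions whose Hessians stay in a compact subset of $\mathcal C$. The subset may depend on the function.

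Consider a connected network with two distinct marked nodes $a$ and $b$, called its *terminals*. Give them the potentials $0$ and $z$, and regard $\Phi$ as a function of the remaining potentials. We say that the network *represents* $f$ if, for every $z$, this function has exactly one stationary point, the Hessian there is non-singular, and the value there is $f(z)$.

Suppose that an arc carrying $f$ in another network is replaced by a network representing $f$. By the implicit function theorem and the chain rule, the stationary points of the old and new networks correspond one-to-one.

When elements of both signs are supplied, realization theorems for response matrices are known; see [6]. The next theorem shows that an open class which lies in no cone $\Sigma(X,Y)$ produces such elements by itself.

**THEOREM 5.** *For each non-empty open set $\mathcal C\subseteq\mathrm{Sym}$, exactly one of the following holds:*

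(I) *$\mathcal C\subseteq\Sigma(X,Y)$ for some splitting;*

(II) *every $C^2$ function on $R^d$ with bounded Hessian is represented by a network over $\mathcal F(\mathcal C)$.*

PROOF. Under (I), the finitely many functions in a network have a common positive modulus, so $\Phi$ has only one stationary point in $D$ by Theorem 2. A network representing $f=0$ would have one for each $z$. The two cases therefore exclude each other.

Assume that (I) fails. Until the last step we use only connected quadratic networks with matrices in $\mathcal C$. Let $\mathcal D$ be the set of $M\in\mathrm{Sym}$ such that $\frac12(Mz,z)$ is represented by one of them. For a network with terminals, let $B:D\to R^d$ give the potential difference from $a$ to $b$. Let $\mathcal R$ be the set of matrices $BQ^{-1}B^*$ obtained when $Q$ is non-singular.

The set $\mathcal D$ contains $\mathcal C$, and connection in parallel shows that it is closed under addition. The set $\mathcal R$ contains the inverses of the non-singular members of $\mathcal C$, and connection in series shows that it too is closed under addition.

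Use the potentials other than $z_a=0$ as coordinates on $D$. Then $M$ is the Schur complement of the block of the Hessian belonging to the unmarked nodes, while $BQ^{-1}B^*$ is the block of the inverse Hessian belonging to $b$. Block inversion therefore gives, for non-singular $M$,

$$M\in\mathcal D\iff M^{-1}\in\mathcal R. \tag{7.1}$$

It follows that the non-singular members of either set may be divided by positive integers without leaving the set. Each set thus contains non-empty open sets arbitrarily near $0$. Adding these, we see that its non-singular members are dense in it. Consequently $\operatorname{cl}\mathcal D$ and $\operatorname{cl}\mathcal R$ are convex cones with interior points. By continuity, the inverse of a non-singular member of $\operatorname{cl}\mathcal R$ lies in $\operatorname{cl}\mathcal D$.

By Lemma 4, some quadratic network has a singular $Q$. Passing to a component, we may assume it connected. Choose $h\in\ker Q$ and an arc $e$ with $h_e\ne0$, and take the ends of $e$ as terminals. For small $\lambda\neq0$ we have $B(Q+\lambda I)^{-1}B^*\in\mathcal R$. Multiplying by $|\lambda|$ and letting $\lambda\to0$ from either side, we obtain

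$$\pm G\in\operatorname{cl}\mathcal R,\qquad G=B\Pi B^*,$$

where $\Pi$ is the orthogonal projection onto $\ker Q$. The matrix $G$ is positive semi-definite, and $G\ne0$ because $Bh\neq0$.

Choose a non-singular $N$ in the interior of $\operatorname{cl}\mathcal R$ with $G^{1/2}N^{-1}G^{1/2}\ne0$. This is possible because the inverses of the non-singular interior points fill an open set. The symmetric matrix $G^{1/2}N^{-1}G^{1/2}$ has a real eigenvalue $\theta\ne0$, which is also an eigenvalue of $N^{-1}G$. Hence $N_0=N-\theta^{-1}G$ is singular. It still lies in the interior of $\operatorname{cl}\mathcal R$.

Let $v_0$ be a unit vector in $\ker N_0$. For a unit vector $v$, put

$$N_v=(I-vv^*)(N_0+\delta I)(I-vv^*).$$

For every $v$ sufficiently near $v_0$, we can choose a small $\delta$ so that $N_v$ lies in the interior of $\operatorname{cl}\mathcal R$ and its kernel is spanned by $v$. Then $|\lambda|(N_v+\lambda I)^{-1}\in\operatorname{cl}\mathcal D$ for small $\lambda\ne0$. Letting $\lambda\to0$ from either side gives $\pm vv^*\in\operatorname{cl}\mathcal D$.

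These matrices span Sym, so $\mathcal D$ is dense in Sym. For any $M$, the open set $M-\mathcal C$ therefore meets $\mathcal D$. Hence $M\in\mathcal D+\mathcal C\subseteq\mathcal D$, and we have shown that $\mathcal D=\mathrm{Sym}$.

Finally, let $f$ have bounded Hessian, and fix $H\in\mathcal C$. For a large integer $n$, the function $\frac12(Hz,z)+f(z)/n$ belongs to $\mathcal F(\mathcal C)$. Connect $n$ arcs carrying this function in parallel with a network representing $-\frac12n(Hz,z)$. The result represents $f$.

**COROLLARY 1.** *The cones $\Sigma(X,Y)$ are exactly the maximal open sets for which* (II) *fails. Up to a linear change of variables there are $d+1$ of them, one for each of the spaces $R^m\times R^n$ with $m+n=d$.*

PROOF. It remains only to see that no such cone contains another properly. If $x\ne0$, the form $|y|^2-t|x|^2$ is negative at $x+y$ for large $t$. Hence $\Sigma(X,Y)\subseteq\Sigma(X',Y')$ implies $Y'\subseteq Y$, and in the same way $X'\subseteq X$. The two splittings then coincide.

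**COROLLARY 2.** *In case* (I), *fix a finite subfamily of $\mathcal F(\mathcal C)$. There is a $\tau>0$ such that, for every network over this subfamily, the iteration*

$$\xi\mapsto\xi-\tau J^*\nabla\Phi(\xi)$$

*converges geometrically to the unique stationary point, with a ratio independent of the network. In case* (II), *there is a finite subfamily of $\mathcal F(\mathcal C)$ for which it is NP-hard to decide whether a given network has a stationary point.*

PROOF. In case (I), $J^*\nabla\Phi$ satisfies (4.2) and has a Lipschitz constant $\ell$, where $\mu>0$ and $\ell$ depend only on the subfamily and the splitting. For $\tau=\mu/(2\ell^2)$, the iteration is a contraction with ratio at most $(1-\mu^2/(4\ell^2))^{1/2}$.

For case (II) we use the following NP-complete problem [12]. Given a collection of three-element subsets $c$ of $\{1,\dots,n\}$, decide whether there are $s_i\in\{0,1\}$ with $\sum_{i\in c}s_i=1$ for every $c$. Choose functions $\varphi$ and $\psi$ on $R$ with

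$$\varphi'(s)=\frac{s^2(s-1)^2}{1+s^4},\qquad\psi'(s)=\frac{(s-1)^2}{1+s^2},$$

and consider the function

$$\psi(s_0)+\sum_{i=1}^n\varphi(s_i)+\sum_c\lambda_c\Big(\sum_{i\in c}s_i-s_0\Big). \tag{7.2}$$

Its derivative in the direction which raises $s_0$ by $3$ and each other $s_i$ by $1$ is $3\psi'(s_0)+\sum\varphi'(s_i)$. At a stationary point we must therefore have $s_0=1$ and $s_i\in\{0,1\}$. The derivatives with respect to the $\lambda_c$ then show that the $s_i$ solve the problem. Conversely, a solution gives a stationary point with $s_0=1$ and all $\lambda_c=0$.

Take one node for each variable, together with a ground node. Interpret each variable as the first coordinate of the potential of its node, measured from the ground. Since

$$\lambda s=\tfrac12\lambda^2+\tfrac12s^2-\tfrac12(\lambda-s)^2,$$

(7.2) is the function of a network of linear size whose arcs carry only $\varphi$, $\psi$, $\frac12s^2$ and $-\frac12s^2$, applied to the first coordinate. These four functions have bounded Hessians. By (II), each is represented by a fixed network over $\mathcal F(\mathcal C)$. Substituting these networks for the arcs completes the reduction.
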